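\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Mo}{\mathcal{M}_1}
\newcommand{\Mt}{\mathcal{M}_2}
\newcommand{\xd}{x_{\mathrm{det}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Kersize}{Kersize}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mainresult}[theorem]{Main result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Detail Transfer in Inverse Problems:\\
A Short Proof of the Hallucination Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

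\begin{document}
\maketitle

\begin{abstract}
A reconstruction method hallucinates when it returns a plausible detail that
the true signal does not have. Iagaru, Gottschling, Hansen and Garnier
characterised this behaviour for consistent set-valued decoders. We give a
short, self-contained proof of their theorem at full strength. Both sides of
their equivalence say that a single set of reconstructions contains the false
signal and lies in a ball around it, and checking this takes one triangle
inequality. The same condition merges the two cases of their theorem on
unavoidable hallucinations and turns it into an equivalence. We also prove
their upper bounds and their convergence theorem, the latter for all
measurements simultaneously and for seminorms.
\end{abstract}

\section{Introduction}\label{sec:intro}
Learned reconstruction methods can produce images that look right and are
wrong. Such errors were found among the submissions to the 2020 fastMRI
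challenge \cite{fastmri}, and a review of fluorescence microscopy \cite{BR}
warns:
\begin{quote}
``\textit{The most serious issue when applying deep learning for discovery is
that of hallucination.}''
\end{quote}
The mathematical setting is the recovery of a signal $x$ from
\begin{equation}\label{eq:problem}
y=f(x)+e,\qquad x\in\Mo,\quad e\in\E,
\end{equation}
where $f$ is a possibly non-linear forward map, $\Mo$ is the set of realistic
signals and $\E$ is the set of admissible noise vectors. A decoder $\phi$
\emph{transfers the detail} $\xd$ if it answers measurements of $x$ with the
false signal $x+\xd$. The main theorem of Iagaru, Gottschling, Hansen and
Garnier \cite[Theorem 3.2]{IGHG} states that this happens precisely when $\phi$
is accurate on $x+\xd$ for a shifted set of noise vectors. The purpose of this
note is to prove that theorem as directly as possible.

\subsection{Related Work}
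Bhadra, Kelkar, Brooks and Anastasio \cite{BKBA} analyse hallucinations through
the null space of a linear forward map. Gottschling, Antun, Hansen and Adcock
\cite[Theorem 4.1]{GAHA} show, for linear $f$, that accuracy on $x+\xd$ forces
detail transfer when $\xd$ is nearly invisible in the measurements. The idea of
reading a measurement of $x$ as a noisy measurement of $x+\xd$ comes from their
work. It is built into the statement of \cite[Theorem 3.2]{IGHG}, and we use it
too.

Accuracy bounds for set-valued decoders in terms of feasible sets are given in
\cite{GCAH}. They rest on two classical arguments from optimal recovery
\cite{MR,TW,Pla}: a ball covering a feasible set has radius at least half the
diameter of that set, and an output inside the feasible set has error at most
its diameter. The proofs for \S\,\ref{sec:bounds} use both.

The closest work is \cite{IGHG}, from which we take the definitions and the
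theorems to be proved. The version available to us refers its proofs to an
appendix that it does not include, and we know of no other proof. We therefore
cannot certify by direct comparison that our argument is simpler than the
authors' own, which may use the same elementary ingredients.

\subsection{Contributions}
We work with the set of all reconstructions at once, instead of with individual
noise vectors. Here is an informal summary; precise statements are in
\S\,\ref{sec:main}.

\begin{mainresult}[One Condition Describes Detail Transfer -- Theorem
\ref{thm:main}]
Put $z=x+\xd$. Each side of the equivalence in \cite[Theorem 3.2]{IGHG}, for a
noise set $\V$ and a size $\eta$, amounts to
\[
z\in\phi(f(x)+\V)\subset B(z,\eta).
\]
\end{mainresult}

\noindent The proof uses no auxiliary lemma and no outside result. It makes
three one-line checks, one for each hypothesis, and Proposition
\ref{prop:sharp} shows that none of these hypotheses can be removed. The other
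three main results of \cite{IGHG} are not needed for it, but they have equally
short proofs, which we include.

\begin{mainresult}[Limits on the Size of a Detail -- Proposition
\ref{prop:upper} and Theorem \ref{thm:lower}]
A consistent decoder with realistic outputs transfers no detail larger than the
kernel size. Below half the diameter of the feasible set of $y$, an arbitrary
decoder has a hallucination of size $\eta$ at $y$ if and only if
$z\in\phi(y)\subset B(z,\eta)$ for some realistic $z$.
\end{mainresult}

\begin{mainresult}[Sampled Diameters Converge -- Theorem \ref{thm:conv}]
For independent samples from a distribution with full support, almost surely
the sampled diameters of all feasible sets increase to the true ones.
\end{mainresult}

\section{Preliminaries}\label{sec:prelim}
This section recalls the setting of \cite[\S\,2]{IGHG}.

\subsection{Problem Outline}
Let $\X=\mathbb{K}^{d_1}$ and $\Y=\mathbb{K}^{d_2}$, where $\mathbb{K}$ is
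$\mathbb{R}$ or $\mathbb{C}$. The space $\X$ carries a seminorm $\|\cdot\|$ and
$\Y$ carries a norm $\|\cdot\|_{\Y}$. Topological terms refer to the Euclidean
topology. The map $f:\X\to\Y$ is continuous, the set $\Mo\subset\X$ is bounded,
and $\E=\{e\in\Y:\|e\|_{\Y}<\epsilon\}$ for some $\epsilon>0$. The possible
measurements form the set $\Mt=f(\Mo)+\E$. The \emph{feasible set} of
$y\in\Mt$ and the \emph{worst-case kernel size} are
\[
F_y=\{x\in\Mo: y-f(x)\in\E\},\qquad \Kersize=\sup_{y\in\Mt}\diam(F_y).
\]
Diameters are taken with respect to $\|\cdot\|$, and $\diam(\emptyset)=0$.

A \emph{decoder} $\phi:\Mt\rightrightarrows\X$ assigns a non-empty compact set
to each measurement. We write $\phi(S)=\bigcup_{y\in S}\phi(y)$ and
$B(z,\eta)=\{u\in\X:\|u-z\|\le\eta\}$. The Hausdorff distance from a non-empty
set $A$ to a point $z$ is $d(A,z)=\sup_{u\in A}\|u-z\|$, so that
\begin{equation}\label{eq:ball}
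d(A,z)\le\eta\quad\Longleftrightarrow\quad A\subset B(z,\eta).
\end{equation}

\subsection{Definitions}
\begin{definition}[{Consistency \cite[Definition 2.1]{IGHG}}]
A decoder $\phi$ is \textbf{consistent} if $f(u)-y\in\E$ whenever $y\in\Mt$ and
$u\in\phi(y)$.
\end{definition}

\begin{definition}[{Hallucination \cite[Definition 2.5]{IGHG}}]\label{def:hall}
Let $x\in\Mo$, $\xd\in\X$, $\eta>0$ and $\V\subset\E$, and put $z=x+\xd$. A
decoder $\phi$ \textbf{hallucinates} $\xd$ of size $\eta$ on $x$ for $\V$ if
\begin{itemize}
\item[(H1)] $z\in\phi(f(x)+e_0)$ for some $e_0\in\V$,
\item[(H2)] $d(\phi(f(x)+e),z)\le\eta$ for all $e\in\V$,
\item[(H3)] $z\in\Mo$,
\item[(H4)] $d(\phi(f(x)+e),x)\ge\eta$ for all $e\in\V$.
\end{itemize}
\end{definition}
\noindent These are the four requirements of \cite{IGHG}, listed in a different
order.

\section{Main Results}\label{sec:main}
The main theorem is stated in \S\,\ref{sec:char}, the bounds on the size of a
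detail in \S\,\ref{sec:bounds}, and the convergence theorem in
\S\,\ref{sec:conv}. All proofs are in Appendix \ref{app:proofs}.

\subsection{The Characterisation of Detail Transfer}\label{sec:char}
The equivalence of (a) and (b) below is \cite[Theorem 3.2]{IGHG}, with its
hypotheses unchanged. The vector $\Delta$ is called $e(x,\xd)$ there.

\begin{theorem}[Hallucination Criterion]\label{thm:main}
Let $x\in\Mo$, $\xd\in\X$, $\V\subset\E$ and $0<\eta\le\|\xd\|/2$. Let $\phi$
be a consistent decoder with $\phi(f(x)+\E)\subset\Mo$. Put $z=x+\xd$ and
$\Delta=f(z)-f(x)$. The following are equivalent.
\begin{itemize}
\item[(a)] The decoder $\phi$ hallucinates $\xd$ of size $\eta$ on $x$ for
$\V$.
\item[(b)] Both of the following hold:
  \begin{itemize}
  \item[(i)] $z\in\phi(f(z)+e)$ for some $e\in(\V-\Delta)\cap\E$,
  \item[(ii)] $d(\phi(f(z)+e),z)\le\eta$ for all $e\in\V-\Delta$.
  \end{itemize}
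\item[(c)] $z\in\phi(f(x)+\V)\subset B(z,\eta)$.
\end{itemize}
\end{theorem}

\noindent Condition (c) involves no shifted noise and no lower bound on an
error. Each hypothesis of the theorem supplies one requirement of (a) or (b)
that (c) omits, and each is needed.

\begin{proposition}[No Hypothesis Can Be Dropped]\label{prop:sharp}
The equivalence of (a) and (b) fails in general if consistency is omitted, if
$\phi(f(x)+\E)\subset\Mo$ is omitted, or if the constant $1/2$ is replaced by
any larger one.
\end{proposition}

\subsection{Bounds on the Size of Transferred Details}\label{sec:bounds}
The next statement contains \cite[Propositions 3.1 and 3.5]{IGHG}.

\begin{proposition}[Upper Bounds]\label{prop:upper}
Let $\phi$ be a consistent decoder.
\begin{itemize}
\item[(i)] If $\phi$ hallucinates $\xd$ on $x$, then
$\|f(x+\xd)-f(x)\|_{\Y}<2\epsilon$.
\item[(ii)] If $\phi(\Mt)\subset\Mo$, then
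$d(\phi(y),x)\le\diam(F_y)\le\Kersize$ for all $y\in\Mt$ and $x\in F_y$.
Moreover, every hallucination of $\phi$ has $\eta\le\Kersize$ and
$\|\xd\|\le\Kersize$.
\end{itemize}
\end{proposition}

\noindent In the other direction, the condition of Theorem \ref{thm:main}(c),
imposed at a single measurement, decides whether small hallucinations occur
there.

\begin{theorem}[Criterion for Small Hallucinations]\label{thm:lower}
Let $\phi$ be any decoder, let $y\in\Mt$ and let $0<\eta<\diam(F_y)/2$. There
exist $x\in F_y$ and $\xd\in\X$ such that $\phi$ hallucinates $\xd$ of size
$\eta$ on $x$ for $\V=\{y-f(x)\}$ if and only if
\begin{equation}\label{eq:local}
z\in\phi(y)\subset B(z,\eta)\qquad\text{for some }z\in\Mo.
\end{equation}
In particular, such a hallucination occurs if $\phi(y)\subset\Mo$ and either
\begin{itemize}
\item[(i)] some $z\in\phi(y)$ satisfies $d(\phi(y+e),z)\le\eta$ for all
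$e\in\E$ with $y+e\in\Mt$, or
\item[(ii)] $\diam(\phi(y))\le\eta$.
\end{itemize}
\end{theorem}

\begin{remark}[{Relation to \cite[Theorem 3.6]{IGHG}}]
That theorem assumes $\phi(\Mt)\subset\Mo$ and either (i), or (ii) together
with consistency. It concludes that a hallucination occurs for some non-empty
$\V$, so it follows from Theorem \ref{thm:lower}. Here we read its stability
hypothesis as referring to the same $y$ as its conclusion. Consistency is not
needed, and (i) is needed only at $e=0$.
\end{remark}

\subsection{Computing the Bounds from Samples}\label{sec:conv}
Given samples $X_1,X_2,\ldots\in\Mo$, put $F_y^N=F_y\cap\{X_1,\dots,X_N\}$.
Algorithms 1 and 2 of \cite{IGHG} return $\diam(F_{y_k}^N)$ for given
measurements $y_1,\dots,y_K$. (The matrix product in Algorithm 1 is understood
to be Boolean, in line with its description there.)

\begin{theorem}[Simultaneous Convergence of Sampled Diameters]\label{thm:conv}
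Let $X_1,X_2,\dots$ be independent with common law $\mu$, a Borel probability
measure on $\Mo$ that gives positive mass to every non-empty relatively open
set. Then, almost surely,
\[
\diam(F_y^N)\uparrow\diam(F_y)\quad\text{as }N\to\infty,
\qquad\text{for every }y\in\Mt.
\]
\end{theorem}

\noindent Taking the maximum error over $y_1,\dots,y_K$ gives
\cite[Theorem 3.9]{IGHG}, which is stated for norms. Theorem \ref{thm:conv}
also covers the region-of-interest seminorms used in the experiments of
\cite{IGHG}.

\section{Discussion}
The proof of Theorem \ref{thm:main} uses only the symmetry of $\E$, the
triangle inequality and the non-emptiness of the decoder's values. It does not
use continuity, compactness, boundedness or finite dimension. Consistency and
realism are used only at the one input-output pair that reproduces $z$.

The proof also shows what the criterion means in practice. Conditions (a) and
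(b) query the decoder on exactly the same inputs, and differ in which signal is
regarded as the truth. Thus (b) certifies that the outputs would be
hallucinations if $x$ were the true signal. It does not decide whether $x$ or
$z$ produced a given measurement. Similarly, Theorem \ref{thm:lower} provides a
single noise vector, as Definition \ref{def:hall} permits, and makes no claim
about how likely a hallucination is under random noise.

\section{Conclusion}
The hallucination criterion of \cite{IGHG} and its theorem on unavoidable
hallucinations rest on one condition: the reconstructions contain the false
signal and stay within $\eta$ of it. Once this condition is isolated, each
theorem follows from one use of the triangle inequality.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Main Theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Statements (a) and (b) concern the same set of measurements,
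\[
S=f(x)+\V=f(z)+(\V-\Delta)\subset\Mt.
\]
By \eqref{eq:ball}, the first expression for $S$ shows that (c) is (H1) and
(H2). The second shows that (c) is (b) without the requirement $e\in\E$ in (i).
So it suffices to derive that requirement, (H3) and (H4) from (c). Assume (c),
and choose $y_0\in S$ with $z\in\phi(y_0)$.
\begin{enumerate}
\item By consistency, the vector $e=y_0-f(z)\in\V-\Delta$ lies in $-\E=\E$.
\item We have $z\in\phi(y_0)\subset\phi(f(x)+\E)\subset\Mo$, which is (H3).
\item Every $u\in\phi(S)$ satisfies
$\|u-x\|\ge\|z-x\|-\|u-z\|\ge2\eta-\eta=\eta$. The values of $\phi$ are
non-empty, so (H4) follows.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Remaining Results}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Take $\X=\Y=\mathbb{R}$ with the absolute value, $\E=(-1,1)$, $x=0$ and
$z=\xd=1$. Each example satisfies all hypotheses except the one named.

\emph{Consistency.} Let $f(u)=2u$, $\Mo=\{0,1\}$, $\phi\equiv\{1\}$,
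$\V=\{0\}$ and $\eta=1/2$. Then (a) holds. Statement (b) fails because
$\V-\Delta=\{-2\}$ does not meet $\E$.

\emph{Realistic outputs.} Let $f=0$, $\Mo=\{0\}$, $\phi\equiv\{1\}$,
$\V=\{0\}$ and $\eta=1/2$. Then (b) holds, but (H3) fails.

\emph{The constant $1/2$.} Let $f=0$, $\Mo=[0,1]$, $\phi(y)=\{1-|y|/2\}$,
$\V=\E$ and $\eta>1/2$. Then (b) holds, with $e=0$ in (i). But
$d(\phi(e),x)=1-|e|/2<\eta$ when $|e|$ is close to $1$, so (H4) fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For a hallucination, let $y_0=f(x)+e_0$ be the measurement in (H1). Then
$f(z)-f(x)=(f(z)-y_0)+e_0\in\E+\E$, which proves (i).

In (ii), consistency and $\E=-\E$ give $\phi(y)\subset F_y$. Hence
$d(\phi(y),x)\le\diam(F_y)$ for $x\in F_y$. For a hallucination we have
$x\in F_{y_0}$, and both $\eta$ and $\|\xd\|$ are at most $d(\phi(y_0),x)$, by
(H4) and (H1) respectively.
\end{proof}

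\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $\V=\{y-f(x)\}$, conditions (H1)--(H3) say that $z=x+\xd$ satisfies
\eqref{eq:local}. This proves necessity. Conversely, let $z$ satisfy
\eqref{eq:local}. Since $\diam(B(z,\eta))\le2\eta<\diam(F_y)$, there is a point
$x\in F_y\setminus B(z,\eta)$. Put $\xd=z-x$ and $\V=\{y-f(x)\}\subset\E$. Then
(H1)--(H3) hold, and $d(\phi(y),x)\ge\|z-x\|>\eta$ gives (H4).

Finally, suppose $\phi(y)\subset\Mo$. To obtain \eqref{eq:local}, take $e=0$ in
case (i), and take any $z\in\phi(y)$ in case (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We start with the standard argument that the sample $D=\{X_1,X_2,\dots\}$ is
dense. It misses a given non-empty relatively open set $O\subset\Mo$ with
probability $\lim_N(1-\mu(O))^N=0$. As $\Mo$ has a countable base, $D$ is
almost surely dense in $\Mo$.

Fix such an outcome and any $y\in\Mt$. The set $F_y$ is relatively open,
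because $f$ is continuous and $\E$ is open. So $D\cap F_y$ is dense in $F_y$.
A seminorm on a finite-dimensional space is continuous, so these two sets have
the same diameter. The sets $F_y^N$ increase to $D\cap F_y$, and therefore
$\diam(F_y^N)\uparrow\diam(D\cap F_y)=\diam(F_y)$.
\end{proof}

\end{document}
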